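\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Orb}{\mathcal O}
\newcommand{\D}{\mathcal D}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Codimension of the Convergent Perturbations of a Linear Singular System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N$ be a real nilpotent matrix. Among the real polynomial perturbations $N(\ep)$ of $N$ with a given positive degree bound, consider those for which all solutions of $N(\ep)\dot x=x+f$ converge as distributions when $\ep\downarrow0$. The exact codimension of this set is determined for every Jordan structure. It is independent of the degree bound, is positive precisely when the index $q$ is at least three, and equals $\lfloor (q-1)^2/4\rfloor$ for one Jordan block. The sufficient condition of Cobb and Yan is shown to hold on a set of the same codimension, so no convergence criterion covers a set of larger dimension.
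\end{abstract}

\section{Introduction}

A singular system $E\dot x=Ax+f$ is often what is left of a system
\begin{equation}\label{full}
E(\ep)\dot x=Ax+f
\end{equation}
with nonsingular $E(\ep)$ after small parasitic terms have been dropped. These terms are seldom known accurately. It therefore matters how many of the possible perturbations have solutions close to those of the singular model.

For a regular pencil, the Weierstrass decomposition \cite{Gantmacher} isolates the difficulty in the problem
\begin{equation}\label{ivp}
N(\ep)\dot x(t)=x(t)+f(t),\quad t\ge0,\qquad x(0)=x_0 .
\end{equation}
Here $N(\ep)\in\R^{n\times n}$ tends, as $\ep\downarrow0$, to a nilpotent matrix $N$ of index $q$, and $f\in\mathcal C^{q-1}([0,\infty),\R^n)$. With $\D$ denoting the distributional derivative, the reduced problem has the solution
\begin{equation}\label{limit}
x=-\sum_{l=0}^{q-1}N^l\D^l(f+\delta Nx_0).
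\end{equation}
Francis \cite{Francis} and Cobb \cite{Cobb} studied convergence to this distribution for $f=0$. Extending Cobb's result, Yan \cite[Theorem 4.1]{Yan} proved convergence for all $x_0$ and $f$ provided that
\begin{equation}\label{CY}
\limsup_{\ep\downarrow0}\int_0^\infty\bigl\|N(\ep)^\nu e^{tN(\ep)^{-1}}\bigr\|\,dt<\infty
\quad\text{for some integer }\nu\ge0 .
\end{equation}
Yan illustrates this with the single perturbation $N-\ep I$, and closes by asking for convergence conditions that are easier to check.

We determine how large a set of perturbations any such condition can cover. Let $q=q_1\ge\dots\ge q_p$ be the sizes of the Jordan blocks of $N$, and put
\begin{equation}\label{kappa}
s=\min\{\rank N,\lfloor n/2\rfloor\},\qquad
\kappa(N)=\frac12\Bigl(n^2-\sum_{j=1}^p(2j-1)q_j\Bigr)-s(n-s).
\end{equation}
Fix $m\ge1$ and consider the perturbations
\begin{equation}\label{poly}
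N(\ep)=N+\ep M_1+\dots+\ep^mM_m,\qquad M_l\in\R^{n\times n}.
\end{equation}
Our main result, Theorem \ref{main}, is that \emph{the convergent ones form a set of codimension exactly $\kappa(N)$, and so do those satisfying \eqref{CY}}. For a large Jordan block and $m=1$, about a quarter of the $n^2$ degrees of freedom are lost. We also count the constraints on the first $m$ Taylor coefficients when the remainder may be chosen freely (Theorem \ref{jets}), and show that slow modes in \eqref{full} do not change the codimension (Theorem \ref{slow}).

The closest earlier results concern stability. Levantovskii \cite{Lev} and Burke and Overton \cite{BO} characterized the first derivatives of stable analytic perturbations of a single Jordan block. For general Jordan structure, \cite{BO} gives a first order condition that is necessary but not sufficient; see also \cite{BO2}. The obstruction that we use, that eigenvalues may split at most like $\sqrt\ep$, goes back to these works. To pass from it to an exact codimension, one has to treat the equations of all orders together, prove that they are independent, and find a full-dimensional family of real solutions that do converge, even when only $M_1$ is available.

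Independence is a property of the Mishchenko--Fomenko polynomials of $N$. For a single block it is due to Charbonnel and Moreau \cite{CM,Moreau}, and for the first order equations and arbitrary $N$ to Panyushev, Premet and Yakimova \cite[Theorem 5.4]{PPY}. We obtain the form needed here by adapting the isotropy argument for the global nilpotent cone of Laumon \cite{Laumon} and Ginzburg \cite{Ginzburg}. Our real solutions come from a matrix version of the classical construction of determinantal representations of plane curves from sheaves \cite{Beauville}. Both steps are proved in full below.

\section{Notations and Definitions}

Functions on $[0,\infty)$ are extended by zero to $\R$ and regarded as distributions. Convergence of distributions means convergence on each test function. A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts. We write $[X,Y]=XY-YX$ and
\[
\det(zI-L)=\sum_{k=0}^na_k(L)z^{n-k}.
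\]

\begin{definition}
A family $N(\ep)\to N$ is \emph{convergent} if $N(\ep)$ is nonsingular for small $\ep>0$ and, for every $x_0$ and every $f\in\mathcal C^{q-1}$, the solution $x_\ep$ of \eqref{ivp} converges in distributions as $\ep\downarrow0$. The same term is used for \eqref{full}.
\end{definition}

\begin{definition}
A subset of $\R^D$ has \emph{codimension} $c$ if it lies in a real algebraic set of dimension $D-c$ and contains a nonempty analytic submanifold of dimension $D-c$.
\end{definition}

Let $\Orb$ be the complex similarity class of $N$. Its dimension is $n^2-\sum_j(2j-1)q_j$, by the formula for the dimension of the commutant \cite{Gantmacher}. For $1\le k\le n$ set
\[
d_k=\min\{j:q_1+\dots+q_j\ge k\},\qquad e_k=\max\{d_k,\lceil k/2\rceil\}.
\]

\begin{lemma}\label{count}
We have $e_k=k-\min\{s,\lfloor k/2\rfloor\}$, and
\[
\sum_{k=1}^n(k-d_k)=\tfrac12\dim\Orb,\qquad \sum_{k=1}^n(e_k-d_k)=\kappa(N).
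\]
\end{lemma}

\begin{proof}
The leading $k\times k$ submatrix of the Jordan form has rank $k-d_k$. If $q_{d_k}\ge2$, then $k\ge2d_k-1$, so $\lfloor k/2\rfloor\le k-d_k\le\rank N$. If $q_{d_k}=1$, then $k-d_k=\rank N$. In both cases
\[
k-e_k=\min\{k-d_k,\lfloor k/2\rfloor\}=\min\{s,\lfloor k/2\rfloor\}.
\]
The two sums follow from $\sum_kd_k=\sum_jjq_j$ and $\sum_k(k-e_k)=\sum_{j=1}^s(n-2j+1)=s(n-s)$.
\end{proof}

For completeness we recall Yan's theorem with a condensed form of its proof.

\begin{lemma}[\cite{Yan}]\label{yan}
Under \eqref{CY}, the family $N(\ep)$ is convergent, and the limit is \eqref{limit}.
\end{lemma}

\begin{proof}
Put $g_\ep=f+\delta N(\ep)x_0$. Iterating $x_\ep=-g_\ep+N(\ep)\D x_\ep$ gives
\[
x_\ep=-\sum_{l=0}^{q+\nu}N(\ep)^l\D^lg_\ep+\D^{q+\nu+1}\bigl(N(\ep)^q\,N(\ep)^{\nu+1}x_\ep\bigr).
\]
By variation of constants and Young's inequality, $N(\ep)^{\nu+1}x_\ep$ is bounded in $L^1(0,T)$ for each $T$. Since $N(\ep)^q\to0$, the last term tends to zero.
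\end{proof}

\section{Necessity}

In this section we derive $\kappa(N)$ equations that every convergent analytic perturbation satisfies. The first lemma is familiar from Lidskii's perturbation theory \cite{MBO}.

\begin{lemma}\label{orders}
For $1\le k\le n$, every monomial of $a_k(N+X)$ has degree between $d_k$ and $k$ in the entries of $X$.
\end{lemma}

\begin{proof}
Take $N$ in Jordan form. Up to sign, $a_k$ is the sum of the principal minors of order $k$. A set of $k$ indices meets at least $d_k$ blocks. The last chosen index in each of them gives a zero row in the corresponding submatrix of $N$. Now expand each minor by rows.
\end{proof}

Define polynomials $c_{kj}$ by the formal expansion
\begin{equation}\label{ckj}
a_k\Bigl(N+\sum_{l\ge1}\ep^lM_l\Bigr)=\sum_{j\ge d_k}c_{kj}(M_1,M_2,\dots)\,\ep^j .
\end{equation}
Omitted arguments are understood to be zero. If the entries of $M_l$ have weight $l$, then $c_{kj}$ is weighted homogeneous of degree $j$. By Lemma \ref{orders}, $c_{k,d_k}$ depends only on $M_1$, and for $l\ge2$
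\begin{equation}\label{triangular}
c_{k,d_k+l-1}=c_{k,d_k}'(M_1)M_l+(\text{a polynomial in }M_1,\dots,M_{l-1}),
\end{equation}
where the prime denotes the differential.

\begin{lemma}\label{sector}
Let $N_i\to N$ be nonsingular, and suppose that the functions $e^{tN_i^{-1}}$, $t\ge0$, converge in distributions. If $\mu_i$ is an eigenvalue of $N_i$, then $\limsup_i\re\mu_i/|\mu_i|\le0$.
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, $\lambda_i=1/\mu_i$ satisfies $\re\lambda_i\ge\gamma|\lambda_i|\to\infty$ with $\gamma>0$. Let $h$ be a complex test function supported in $[1,2]$. The number $\int e^{\lambda_it}h\,dt$ is an eigenvalue of $\int e^{tN_i^{-1}}h\,dt$, so it is bounded in $i$. The Banach--Steinhaus theorem gives $C$ and $r$ such that
\[
\Bigl|\int e^{\lambda_it}h(t)\,dt\Bigr|\le C\|h\|_{\mathcal C^r}
\]
for all $i$ and all such $h$. Take $h=e^{-\mathrm it\im\lambda_i}h_0$, where $h_0\ge0$ is fixed and has integral one. Then $e^{\gamma|\lambda_i|}\le C'(1+|\lambda_i|)^r$, which fails for large $i$.
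\end{proof}

\begin{theorem}\label{necessary}
Let $\ep_i\downarrow0$, $m\ge1$, and let $N_i=N+\sum_{l=1}^m\ep_i^lM_l+o(\ep_i^m)$ be nonsingular. Suppose that the functions $e^{tN_i^{-1}}$, $t\ge0$, converge in distributions, or that all $N_i$ are Hurwitz. Then
\begin{equation}\label{eqjet}
c_{kj}=0\qquad(1\le k\le n,\ \ d_k\le j<\min\{e_k,d_k+m\}).
\end{equation}
In particular, an analytic perturbation that is convergent, or Hurwitz for small $\ep>0$, satisfies the $\kappa(N)$ equations
\begin{equation}\label{eqall}
c_{kj}=0\qquad(1\le k\le n,\ \ d_k\le j<e_k).
\end{equation}
\end{theorem}

\begin{proof}
We claim that the spectral radius $\rho_i$ of $N_i$ is $O(\sqrt{\ep_i})$. If not, pass to a subsequence on which $\ep_i/\rho_i^2\to0$ and the eigenvalues of $N_i/\rho_i$ converge to $\zeta_1,\dots,\zeta_n$. Then $\max|\zeta_l|=1$, and $\re\zeta_l\le0$ by Lemma \ref{sector} or the Hurwitz assumption. Both $\tr N_i$ and $\tr N_i^2$ are $O(\ep_i)$, so
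\[
\sum\zeta_l=0,\qquad \sum\zeta_l^2=0 .
\]
The first equality makes every $\zeta_l$ purely imaginary, and the second then makes it zero. This contradiction proves the claim.

Thus $a_k(N_i)=O(\ep_i^{k/2})$. On the other hand, Lemma \ref{orders} gives
\[
a_k(N_i)=\sum_{j=d_k}^{d_k+m-1}c_{kj}\ep_i^j+o(\ep_i^{d_k+m-1}).
\]
Since $d_k\le j<e_k$ implies $j<k/2$, we obtain \eqref{eqjet}. Taking $m=n$ gives \eqref{eqall}.
\end{proof}

\section{Independence}

We next show that each of these equations lowers the dimension by one. The point is to bound the dimension of the set of nilpotent pencils through $N$. Dimensions in this section are complex.

Let $K$ be a field with a derivation $\partial$, acting entrywise on matrices. A nilpotent $T\in K^{n\times n}$ can be written as $SJS^{-1}$ with $J$ in Jordan form. As $\partial J=0$, the equation $\partial T=[Y,T]$ has the solution $Y=(\partial S)S^{-1}$. For any solution $Y$, put
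\[
\theta(T)=\tr(TY).
\]
Two solutions differ by a matrix commuting with $T$, whose product with $T$ is nilpotent. Hence $\theta(T)$ is well defined.

\begin{lemma}\label{trace}
If $T=GUG^{-1}$ with $U$ strictly upper triangular, then $\theta(T)=\tr\bigl(T(\partial G)G^{-1}\bigr)$.
\end{lemma}

\begin{proof}
If $\partial U=[Y,U]$, then $\partial T=[(\partial G)G^{-1}+GYG^{-1},T]$. So it suffices to prove $\theta(U)=0$. We use induction on $n$, the case $n=1$ being trivial.

The first coordinate vector $u$ lies in $\ker U$. It belongs to a Jordan basis of $U$: choose a basis of $\ker U$ that contains $u$ and is adapted to the subspaces $\ker U\cap U^jK^n$, and extend its members to maximal chains. Thus $U=SJS^{-1}$ with $u$ a column of $S$. Since $\partial u=0$, the matrix $Y=(\partial S)S^{-1}$ annihilates $u$.

Both $U$ and $Y$ now have zero first column. Their lower right blocks of order $n-1$ therefore satisfy $\partial U_1=[Y_1,U_1]$, and $\theta(U)=\tr(U_1Y_1)=\theta(U_1)=0$.
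\end{proof}

\begin{lemma}\label{affine}
Suppose that $K\supset\C$ and $\partial$ vanishes on $\C$. If $A,B\in K^{n\times n}$ and $A+\tau B$ is nilpotent for all $\tau\in\C$, then
\[
\theta(A+B)+\theta(A-B)=2\theta(A).
\]
\end{lemma}

\begin{proof}
Extend $\partial$ to the rational function field $K(\xi)$ by $\partial\xi=0$. The matrix $T=A+\xi B$ is nilpotent. Over a principal ideal domain, a nilpotent matrix is similar to a strictly upper triangular one: complete a primitive kernel vector to a basis and use induction. Choose such a similarity $G\in GL_n(K[\xi])$ for $T$. By Lemma \ref{trace},
\[
\pi(\xi):=\theta(T)=\tr\bigl(T(\partial G)G^{-1}\bigr)\in K[\xi].
\]
For $\tau\in\C$, substitution of $\tau$ for $\xi$ commutes with $\partial$, and $G(\tau)$ triangularizes $A+\tau B$. Lemma \ref{trace} thus also gives $\pi(\tau)=\theta(A+\tau B)$.

The same argument over $K[1/\xi]$ shows that $\pi(\xi)/\xi=\theta(T/\xi)$ lies in $K[1/\xi]$. Hence $\deg\pi\le1$, and $\pi(1)+\pi(-1)=2\pi(0)$.
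\end{proof}

\begin{lemma}\label{cone}
The variety $\mathcal X$ of all $M\in\C^{n\times n}$ such that $N+\tau M$ is nilpotent for every $\tau\in\C$ satisfies
\[
\dim\mathcal X\le n^2-n-\tfrac12\dim\Orb .
\]
\end{lemma}

\begin{proof}
On a nilpotent similarity class define a one-form by $\vartheta_T([Y,T])=\tr(TY)$. Its pullback under $G\mapsto GT_0G^{-1}$ is $\tr(T_0G^{-1}\mathrm dG)$. Differentiating gives
\[
\mathrm d\vartheta_T([Y,T],[Y',T])=-\tr(T[Y,Y'])=\tr([Y,T]Y').
\]
This two-form is nondegenerate; up to sign it is the Kirillov--Kostant form.

Let $Z$ be the variety of pairs $(A,B)$ with $A\in\Orb$ and $A+\tau B$ nilpotent for all $\tau$. All its fibres over $\Orb$ are isomorphic to $\mathcal X$, so $\dim Z=\dim\Orb+\dim\mathcal X$. Choose a smooth irreducible locally closed subset $Z_0\subset Z$ of this dimension on which $A+B$ and $A-B$ stay in fixed classes $\Orb_+$ and $\Orb_-$. The map $(A,B)\mapsto(A+B,A-B,A)$ embeds $Z_0$ in $\Orb_+\times\Orb_-\times\Orb$. Let $\vartheta_+,\vartheta_-,\vartheta_0$ be the one-forms of the three factors.

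Apply Lemma \ref{affine} to the function field of $Z_0$, with $\partial$ an arbitrary rational vector field. It shows that $\vartheta_++\vartheta_--2\vartheta_0$ restricts to zero on $Z_0$. So does its differential, which is nondegenerate on the product. An isotropic subspace has at most half the dimension of the whole space, and $\dim\Orb_\pm\le n^2-n$. Therefore
\[
\dim\Orb+\dim\mathcal X\le n^2-n+\tfrac12\dim\Orb .\qedhere
\]
\end{proof}

\begin{theorem}\label{independent}
Give the coordinates of $\C^D=\C^{n\times n}\times\C^{D-n^2}$ positive integer weights. Let $\mathcal I$ be a set of pairs $(k,j)$ with $1\le k\le n$ and $d_k\le j\le k$. For $(k,j)\in\mathcal I$, let $h_{kj}$ be a weighted homogeneous polynomial on $\C^D$ with $h_{kj}(M,0)=c_{kj}(M)$. Then the common zero set of the $h_{kj}$ has dimension at most $D-|\mathcal I|$.
\end{theorem}

\begin{proof}
An irreducible component $W$ of the zero set is closed and invariant under weighted scaling, so it contains $0$. By Lemma \ref{count}, there are $n+\frac12\dim\Orb$ pairs $(k,j)$ with $d_k\le j\le k$. Impose on $W$ the equations $c_{kj}(M)=0$ for the pairs outside $\mathcal I$, and set the last $D-n^2$ coordinates to zero. The result is a nonempty subset of $\mathcal X\times\{0\}$. By Krull's principal ideal theorem and Lemma \ref{cone},
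\[
\dim W\le\dim\mathcal X+\bigl(n+\tfrac12\dim\Orb-|\mathcal I|\bigr)+(D-n^2)\le D-|\mathcal I|.\qedhere
\]
\end{proof}

The same bound holds for the real dimension of the real zero set, which never exceeds the dimension of the complex one.

\section{Realization}

In this section we construct a real perturbation $N+\ep M^*$ near which \eqref{eqall} defines a manifold consisting of convergent perturbations. Its characteristic polynomial will be
\begin{equation}\label{model}
P(z,\ep)=\prod_{j=1}^s\bigl[(z+(2j-1)\ep)(z+2j\ep)+j\ep\bigr]\prod_{l=2s+1}^n(z+l\ep).
\end{equation}
Write $P=\sum_kP_k(\ep)z^{n-k}$. A term of $P_k$ uses at most $\min\{s,\lfloor k/2\rfloor\}$ of the summands $j\ep$ that end the square brackets. By Lemma \ref{count}, $P_k$ therefore contains only powers of $\ep$ between $e_k$ and $k$.

As $\ep\to\infty$, the polynomial $\ep^{-n}P(\ep z,\ep)$ tends to $\prod_{l=1}^n(z+l)$. We may thus fix $\tau>0$ such that $P(\cdot,\tau)$ has $n$ distinct real roots.

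Let $C(\ep)$ be the polynomial matrix with entries
\[
C_{k1}=-\ep^{1-d_k}P_k(\ep)\quad(k\le n),\qquad C_{k,k+1}=\ep^{d_{k+1}-d_k}\quad(k<n),
\]
and zeros elsewhere. Conjugation by $\diag(\ep^{d_k-1})$ turns it into a companion matrix of $P$, so its characteristic polynomial is $P$. Since $e_k\ge d_k$, the matrix $C(0)$ is the Jordan form of $N$. We first lower the degree of $C$ to one.

\begin{lemma}\label{linearize}
There are $M^*\in\R^{n\times n}$ and a rational matrix $S(\ep)$, finite and invertible at every complex $\ep\ne\tau$, such that $SCS^{-1}=N+\ep M^*$.
\end{lemma}

\begin{proof}
Say that a real polynomial matrix $L$ has type $w\in\mathbb Z_{\ge0}^n$ if $\deg L_{ab}\le1+w_a-w_b$ for all $a,b$, where $\deg0=-\infty$. The matrix $C$ has type $w_k=k-d_k$.

Suppose that $L$ has characteristic polynomial $P$ and type $w\ne0$. Choose $i$ with $w_i$ maximal. The real left eigenvectors of $L(\tau)$ span the space of row vectors, so one of them has $i$th entry $1$. Let $T$ be the identity matrix with its $i$th row replaced by this vector. The $(a,b)$ entries of $T$ and $T^{-1}$ vanish unless $w_a\ge w_b$. Hence $TLT^{-1}$ still has type $w$.

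The off-diagonal entries in row $i$ of $TLT^{-1}$ vanish at $\tau$. Divide this row by $\ep-\tau$ and multiply column $i$ by $\ep-\tau$. This is a similarity for $\ep\ne\tau$. It produces a polynomial matrix whose type is $w$ with $w_i$ lowered by one.

After finitely many steps we reach type $0$, that is, degree at most one. Since $\tau\ne0$, the constant term is similar to $N$ over $\R$. A final constant similarity makes it equal to $N$.
\end{proof}

The next proof uses the familiar link between argument shifts and polynomial kernels of matrix pencils; compare \cite{Bolsinov,Forney}.

\begin{lemma}\label{smooth}
The differentials of the functions $M\mapsto c_{kj}(M)$, $1\le k\le n$, $d_k\le j\le k$, are linearly independent at $M^*$.
\end{lemma}

\begin{proof}
For a matrix $L$ define $B_0=I$ and $B_k=B_{k-1}L+a_k(L)I$. These are the coefficients of the adjugate of $zI-L$, so $a_k'(L)X=-\tr(B_{k-1}(L)X)$. Take $L=N+\ep M^*$ and $w_k=k-d_k$. By Lemma \ref{orders},
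\[
R_k(\ep):=\ep^{1-d_k}B_{k-1}(L)=\sum_{l=0}^{w_k}R_{kl}\ep^l
\]
is a polynomial, and $c_{k,d_k+l}'(M^*)X=-\tr(R_{kl}X)$. We must prove that the matrices $R_{kl}$ are linearly independent.

First, $R_1(\ep),\dots,R_n(\ep)$ are independent at every $\ep\in\C$. Indeed, the recursion shows that the first row of $\ep^{1-d_k}B_{k-1}(C(\ep))$ is the $k$th coordinate row. With Lemma \ref{linearize}, this settles all $\ep\ne\tau$, including $\ep=0$. At $\tau$ the matrix $L$ has distinct eigenvalues, and $B_{k-1}$ is a monic polynomial of degree $k-1$ in $L$, so independence holds there too. For the same reason the leading coefficients $R_{k,w_k}=B_{k-1}(M^*)$ are independent, the eigenvalues of $M^*$ being $-1,\dots,-n$.

Now suppose that $\sum\gamma_{kl}R_{kl}=0$, and put
\[
g_k=\sum_{l=0}^{w_k}\gamma_{kl}\ep^{-l},\qquad W=\sum_kg_kR_k .
\]
The Laurent polynomial $W$ commutes with $L$ and has no constant term. Split it as $W_++W_-$ into positive and negative powers. Then $[L,W_+]$ has only positive powers and $[L,W_-]$ only nonpositive ones, so both vanish.

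Over $\C(\ep)$ the characteristic polynomial of $L$ has no repeated roots, so the $R_k$ form a basis of its commutant. Thus $W_\pm=\sum g_k^\pm R_k$ with rational functions $g_k^\pm$, and $g_k=g_k^++g_k^-$. Independence at nonzero $\ep$ shows that the $g_k^\pm$ are Laurent polynomials. Independence at $0$ shows that $g_k^+$ has only positive powers. Finally, $W_-\to0$ as $\ep\to\infty$, so independence of the leading coefficients gives $\ep^{w_k}g_k^-\to0$. Hence $g_k^-$ has only powers below $-w_k$. But all powers in $g_k$ lie between $-w_k$ and $0$. Therefore $g_k=0$.
\end{proof}

\begin{lemma}\label{stable}
Let $N(\ep)$ be a real analytic perturbation of $N$ satisfying \eqref{eqall}. If each $b_k=c_{k,e_k}$ is close enough to the coefficient of $\ep^{e_k}$ in $P_k$, then $N(\ep)$ is Hurwitz for small $\ep>0$ and satisfies \eqref{CY} with $\nu=2n-2$. The required closeness depends only on $n$ and $s$.
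\end{lemma}

\begin{proof}
Let $\chi(z,\ep)=\det(zI-N(\ep))$. Since $e_k\ge k/2$ and $e_k\ge k-s$, the functions
\[
F(\zeta,\sigma)=\sigma^{-n}\chi(\sigma\zeta,\sigma^2),\qquad H(v,\ep)=\ep^{s-n}\chi(\ep v,\ep)
\]
are analytic at $\sigma=0$ and $\ep=0$. The polynomials $F(\cdot,0)$, $F_\sigma(\cdot,0)$ and $H(\cdot,0)$ depend only on $b=(b_k)$, and do so continuously. With $b_0=1$,
\[
F(\zeta,0)=\zeta^{n-2s}Q(\zeta^2),\quad Q(y)=\sum_{j=0}^sb_{2j}y^{s-j},\quad H(v,0)=\sum_{k=2s}^nb_kv^{n-k}.
\]
For $\chi=P$, the roots of $Q$ are $-1,\dots,-s$ and those of $H(\cdot,0)$ are $-(2s+1),\dots,-n$. For nearby real $b$, the roots of both remain simple and negative.

Thus $F(\cdot,0)$ has $2s$ simple nonzero imaginary roots $\zeta_0$. Each continues to a root $\zeta_0+\zeta_1\sigma+O(\sigma^2)$ of $F$, where $\zeta_1=-F_\sigma(\zeta_0,0)/F_\zeta(\zeta_0,0)$. For the $j$th quadratic factor of $P$ we have $\zeta_1=\frac12-2j$. Hence $\re\zeta_1<0$ for nearby $b$. Likewise each root $v_0$ of $H(\cdot,0)$ continues to a root of $H$. This accounts for all $n$ eigenvalues of $N(\ep)$:
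\[
\mu=\zeta_0\sqrt\ep+\zeta_1\ep+O(\ep^{3/2})\qquad\text{or}\qquad\mu=v_0\ep+O(\ep^2).
\]
So there is $\gamma>0$ such that, for small $\ep>0$, the eigenvalues satisfy $\re(1/\mu)\le-\gamma$ and are at least $\gamma\ep$ apart. The spectral projections $\prod_{\mu'\ne\mu}(N(\ep)-\mu'I)/(\mu-\mu')$ are then $O(\ep^{1-n})$, while $\mu^{2n-2}=O(\ep^{n-1})$. It follows that
\[
\bigl\|N(\ep)^{2n-2}e^{tN(\ep)^{-1}}\bigr\|=O(e^{-\gamma t})
\]
uniformly for $t\ge0$ and small $\ep>0$.
\end{proof}

\section{Codimension}

\begin{theorem}\label{main}
Let $N\in\R^{n\times n}$ be nilpotent and let $m\ge1$. In the space $(\R^{n\times n})^m$ of perturbations \eqref{poly}, each of the following sets has codimension $\kappa(N)$:
\begin{enumerate}
\item[(a)] the convergent perturbations;
\item[(b)] those that are nonsingular for small $\ep>0$ and satisfy \eqref{CY};
\item[(c)] those that are Hurwitz for all small $\ep>0$.
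\end{enumerate}
All three lie in the algebraic set \eqref{eqall}. Outside that set, there is no sequence $\ep_i\downarrow0$ with $N(\ep_i)$ nonsingular along which the solutions for $f=0$ converge for every $x_0$.
\end{theorem}

\begin{proof}
The inclusions and the last assertion follow from Lemma \ref{yan} and Theorem \ref{necessary}. By Theorem \ref{independent}, the set \eqref{eqall} has dimension at most $mn^2-\kappa(N)$.

The point $(M^*,0,\dots,0)$ belongs to this set, because its characteristic polynomial is $P$. By Lemma \ref{smooth} and the implicit function theorem, the set is an analytic manifold of codimension $\kappa(N)$ near that point. By Lemmas \ref{stable} and \ref{yan}, a neighbourhood of the point in this manifold lies in (a), (b) and (c).
\end{proof}

If higher order terms are left free, they can absorb some of the equations.

\begin{theorem}\label{jets}
For $m\ge1$, the set of $(M_1,\dots,M_m)\in(\R^{n\times n})^m$ for which some real family $N+\sum_{l=1}^m\ep^lM_l+o(\ep^m)$ is convergent has codimension
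\[
\kappa_m(N)=\sum_{k=1}^n\min\{m,\,e_k-d_k\}.
\]
\end{theorem}

\begin{proof}
By Theorems \ref{necessary} and \ref{independent}, the set lies in the algebraic set \eqref{eqjet}, whose dimension is at most $mn^2-\kappa_m(N)$. By Lemma \ref{smooth}, the latter is a manifold of that dimension near $(M^*,0,\dots,0)$.

Take a point of this manifold close to $(M^*,0,\dots,0)$. For $m<l\le n$ in turn, choose $M_l$ so that, for every $k$, the number $c_{k,d_k+l-1}$ equals the corresponding coefficient of $P_k$. By \eqref{triangular} and Lemma \ref{smooth}, this is a linear system for $M_l$ of full row rank. Its solution of least Euclidean norm depends continuously on the point, and is zero at $(M^*,0,\dots,0)$. The resulting polynomial family satisfies \eqref{eqall} and the closeness hypothesis of Lemma \ref{stable}. Hence it is convergent.
\end{proof}

Finally we return to the system \eqref{full}.

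\begin{theorem}\label{slow}
Let $(E,A)$ be a real regular pencil with $E$ singular, and let $N$ be the nilpotent matrix in its Weierstrass form. For every $m\ge1$, the real tuples $(E_1,\dots,E_m)$ for which \eqref{full} with $E(\ep)=E+\sum_{l=1}^m\ep^lE_l$ is convergent form a set of codimension $\kappa(N)$.
\end{theorem}

\begin{proof}
We may assume $E=\diag(N,I)$ and $A=\diag(I,A_0)$. For small $\Delta$ we seek
\[
U=\begin{pmatrix}I&U_1\\U_2&I\end{pmatrix},\qquad V=\begin{pmatrix}I&V_1\\V_2&I\end{pmatrix}
\]
such that $U(E+\Delta)V$ and $UAV$ are block diagonal. At $\Delta=0$, $U=V=I$, the linearized equations are
\[
U_1+NV_1=0,\quad U_1A_0+V_1=0,\quad U_2N+V_2=0,\quad U_2+A_0V_2=0 .
\]
They imply $U_1=NU_1A_0$ and $U_2=A_0U_2N$, so they have only the zero solution. The implicit function theorem gives $U$ and $V$ analytic in $\Delta$, and equal to $I$ when $\Delta$ is block diagonal. After a further block diagonal left factor, the pencil becomes
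\[
\bigl(\diag(\Psi(\Delta),I),\ \diag(I,A_0(\Delta))\bigr),
\]
where $\Psi$ and $A_0(\cdot)$ are analytic and $\Psi(\diag(X,0))=N+X$.

Put $\widetilde N(\ep)=\Psi(\sum\ep^lE_l)$. The transformations and their inverses converge as $\ep\downarrow0$, and the slow subsystem converges locally uniformly. By linearity in $x_0$ and $f$, \eqref{full} is therefore convergent if and only if $\widetilde N(\ep)$ is.

The coefficient $h_{kj}$ of $\ep^j$ in $a_k(\widetilde N(\ep))$ is a weighted homogeneous polynomial in $(E_1,\dots,E_m)$. At $(\diag(M,0),0,\dots,0)$ it equals $c_{kj}(M)$. By Theorem \ref{necessary}, convergence forces $h_{kj}=0$ for $d_k\le j<e_k$. By Theorem \ref{independent}, these equations lower the dimension by at least $\kappa(N)$. Near $(\diag(M^*,0),0,\dots,0)$ they define a manifold of codimension $\kappa(N)$, by Lemma \ref{smooth}. Its points close to this one are convergent by Lemmas \ref{stable} and \ref{yan}.
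\end{proof}

\begin{example}
If $q\le2$, then $d_k\ge k/2$ for all $k$, and $\kappa(N)=0$. In general $d_k\ge1$, with equality for $k\le q$, so
\[
\lfloor(q-1)^2/4\rfloor\le\kappa(N)\le\lfloor(n-1)^2/4\rfloor .
\]
For a single block the two bounds coincide. If its size is $q\ge2$, then $\kappa_1(N)=q-2$, which agrees with the number of vanishing subdiagonal sums in \cite{Lev,BO}. For the upper triangular block of size three, the only equation is $(M_1)_{31}=0$.
\end{example}

\begin{example}
Let $N$ have $p$ blocks of size three, the structure found in linear mechanical systems with $p$ independent position constraints. Then $\kappa(N)=\lceil3p^2/4\rceil$. The direct analogue of $(M_1)_{31}=0$ is $N^2M_1N^2=0$, which consists of $p^2$ independent linear equations. For $p\ge2$ this exceeds $\kappa(N)$, so there are convergent perturbations $N+\ep M_1$ that violate it.
\end{example}

\begin{example}
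The sets in Theorem \ref{main} need not coincide with each other or with \eqref{eqall}. The family $N+\ep I$ satisfies \eqref{eqall}, but is not convergent by Lemma \ref{sector}. For $N(\ep)=\left(\begin{smallmatrix}0&1\\-\ep&0\end{smallmatrix}\right)$ the function $e^{tN(\ep)^{-1}}$ is periodic, so \eqref{CY} fails. However,
\[
N(\ep)e^{tN(\ep)^{-1}}=\cos(t/\sqrt\ep)N(\ep)+\sqrt\ep\sin(t/\sqrt\ep)I
\]
is uniformly bounded, and the proof of Lemma \ref{yan} gives convergence.
\end{example}

\section{Conclusions}

For polynomial perturbations of a regular singular system, convergence in the boundary layer costs exactly $\kappa(N)$ degrees of freedom. From index three on, every sufficient condition must therefore force exact algebraic relations among the parasitic terms. The condition of Cobb and Yan is not necessary, but it already reaches the largest possible dimension. We have allowed every entry of the leading matrix to vary; the corresponding count for perturbations with a prescribed symmetry or sparsity pattern is not addressed here.

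\end{document}
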